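# Whom to Treat When Every Block Must Meet a Target: A Rate Trichotomy for Minimum Resource Policies Under Partial Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum resource threshold policy gives each block of interfering units the least treatment that brings its expected outcome up to a target. Existing methods either choose only the fraction to treat, or choose whom to treat but enforce the target only on average over blocks. We determine how well one can learn whom to treat when the target applies to every block. The planner has a finite menu of allocations and a policy class containing the optimal policy. The outcome regression and the interference are otherwise arbitrary, apart from any monotonicity the planner wishes to assume. For every nontrivial class, the minimax value of shortfall plus overspending from $N$ blocks falls in one of three regimes. It has order $(\log N/N)^{1/2}$, or it lies between the orders $N^{-1/3}$ and $(\log N/N)^{1/3}$, both of which occur, or it does not tend to zero. Two combinatorial dimensions determine the regime. For deterministic allocations, the rates are attained from observational data without a propensity score or an outcome model. In particular, under monotonicity, learning how many units to treat is a square-root problem, whereas learning whom to treat with linear scores or decision trees is a cube-root problem.

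## 1 Introduction

Policy learning usually seeks the treatment rule with the largest mean outcome (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Many programs instead have a standard to meet. A sanitation program, for example, may require that 70% of the households in each census block be free of childhood diarrhea, where one household's facilities also protect its neighbors. For such programs, Park, Chen, Yu, and Kang (2024) introduced the minimum resource threshold policy (MRTP),
$$
\alpha^*(x)=\inf\{\alpha\in[0,1]:\mathcal Y(\alpha,x)\ge\mathcal T\}. \tag{1}
$$
Here $\mathcal T$ is the target, and $\mathcal Y(\alpha,x)$ is the expected outcome of a block with covariates $x$ whose units are treated independently with probability $\alpha$. Assuming stratified interference and a monotone response, they bound the excess risk of a doubly robust loss that is minimized by (1).

The policy (1) does not say which households to treat, and Park et al. (2024) leave the combination of (1) with targeted allocation as an open problem. Dal Torrione, Park, and Forastiere (2026) recently learned individualized treatment probabilities of minimum cost at rate $(\log N/N)^{1/2}$, using a known propensity score. Their target, however, applies to the population average. A surplus in some blocks can therefore offset a deficit in others.

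We keep the target block by block. Given a menu of allocations $s$ with costs $c_s$, we study the *targeted MRTP*
$$
\theta^*(x)=\arg\min_s\{c_s:\mathcal Y(s,x)\ge\mathcal T\}, \tag{2}
$$
and judge a learned policy by how far blocks fall short of the target and by how much it overspends. Shortfall is a positive part of the outcome regression. Without a model for that regression, data reveal only its averages, and in an average deficits and surpluses cancel. It is therefore unclear that (2) can be learned from a policy class alone.

Our main result, Theorem 3.1, shows that it can, and gives the minimax exponent for every policy class, every finite menu of linearly independent allocations, and every monotonicity assumption. The exponent is $1/2$, $1/3$, or $0$. No exposure mapping or margin condition is needed. When the allocations name the treated units, no nuisance function is needed either.

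Several works in learning theory are related. Contextual bandits with a constraint in each context have been studied under a correctly specified model for the constraint function (Pacchiano, Ghavamzadeh, and Bartlett, 2024; Pandit, Ganguly, and Ghosh, 2026); we assume no such model. Sinha et al. (2021) found regret of order $N^{2/3}$ for choosing the cheapest nearly best arm in a bandit without covariates. Raman et al. (2024) proved a trichotomy for the different problem of online classification with one-sided feedback. Our crossing star number adapts the star number of Hanneke and Yang (2015) to a partially ordered menu.

Section 2 defines the problem. Section 3 presents the estimators and theorems, and Section 4 applies them. All proofs are in the Supplementary Material.

## 2 Setup

### 2.1 Notation and Allocation Menus

We observe $N\ge2$ independent and identically distributed blocks $O_i=(Y_i,\mathbf A_i,X_i)$, each with $n$ units. The vector $\mathbf A_i\in\{0,1\}^n$ records the treatments, and $Y_i\in[0,1]$ is the average outcome in the block. The potential outcome $Y^{(\mathbf a)}$ may depend on $\mathbf a\in\{0,1\}^n$ in any way. If there are finitely many block sizes, each size can be handled separately.

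The covariates are $X=(Z,U)$. The part $Z$ holds the features used by the policy class, and $U\in[0,1]$ stands for all other measured covariates. Both parts may affect treatments and outcomes, and an estimator may use both.

The planner has a *menu* of options $s\in[L]=\{1,\dots,L\}$. Option $s$ is a distribution $\pi_s$ on $\{0,1\}^n$, and the known costs satisfy $0\le c_1<\dots<c_L\le1$. A point mass $\pi_s$ names the units to treat, while a product of Bernoulli distributions sets a coverage level. The upper bounds below remain valid when costs are tied, with ties broken by the numbering.

We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$, and $\mathbb P_N$ denotes a sample average. The letter $C$ denotes a universal constant. We assume the usual measurability conditions of empirical process theory.

### 2.2 Assumptions

Fix $\mathcal T\in(0,1)$. Let $e^*(\mathbf a\mid x)$ be the propensity score and let $\mu^*(\mathbf a,x)=\mathrm E(Y\mid\mathbf A=\mathbf a,X=x)$. The *gap* of option $s$ is
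$$
G(s,x)=\sum_{\mathbf a}\pi_s(\mathbf a)\mu^*(\mathbf a,x)-\mathcal T .
$$
Let $\sqsubseteq$ be a known partial order on $[L]$ such that $s\sqsubseteq s'$ implies $s\le s'$. We assume the following.

- **(A1)** *Consistency:* $Y=Y^{(\mathbf A)}$.
- **(A2)** *Ignorability:* $Y^{(\mathbf a)}$ is independent of $\mathbf A$ given $X$, for every $\mathbf a$.
- **(A3)** *Overlap on the menu:* $e^*(\mathbf a\mid x)\ge e_0\pi_s(\mathbf a)$ for all $\mathbf a,s,x$.
- **(M)** *Monotonicity:* $s\sqsubseteq s'$ implies $G(s,x)\le G(s',x)$.

The constant $e_0>0$ is fixed and small enough that (A3) can hold. If $\sqsubseteq$ is equality, (M) assumes nothing. If $\sqsubseteq$ is inclusion of the treated sets, (M) says that treating another unit never harms the block. We call the menu *nested* if $\sqsubseteq$ is a total order.

### 2.3 Identification of the Targeted MRTP and Its Risk

Under (A1)–(A3), $G(s,x)=\mathcal Y(s,x)-\mathcal T$. Thus (2) is identified as
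$$
\theta^*(x)=\min\{s:G(s,x)\ge0\}.
$$
Following Park et al. (2024), we use the most expensive option, $\theta^*(x)=L$, when no option meets the target. The *shortfall*, *overspending*, and *risk* of a policy $\theta$ are
$$
S(\theta)=\mathrm E\big[G(\theta(X),X)_-\,1\{\theta(X)\ne\theta^*(X)\}\big],\qquad
D(\theta)=\mathrm E\big[c_{\theta(X)}-c_{\theta^*(X)}\big],\qquad R=S+D_+ .
$$
The indicator only excuses the use of $L$ in blocks where the target cannot be met. Money can be moved between blocks, so $D$ is a net amount. Outcomes cannot, so $S$ allows no offsetting. For a randomized policy, the expectations include its randomization.

Let $\Theta$ be a class of at least two functions $z\mapsto\theta(z)\in[L]$. Our only model is the following.

- **(R)** *Realizability:* $\theta^*(X)=\theta(Z)$ almost surely for some $\theta\in\Theta$, which we also denote by $\theta^*$.

This restricts which option first reaches the target. It places no restriction on the size or smoothness of the gaps. We consider two settings.

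- **Setting I.** The estimator knows $e^*$, and $\pi_1,\dots,\pi_L$ are linearly independent.
- **Setting II.** The $\pi_s$ are point masses at distinct vectors $\mathbf a_s$, and $e^*$ is unknown.

In either setting, the minimax risk is $\mathfrak R_N(\Theta)=\inf_{\widehat\theta}\sup_P\mathrm E\,R(\widehat\theta)$. The supremum is over all laws satisfying (A1)–(A3), (M), and (R). The learned policy may be randomized and need not belong to $\Theta$.

## 3 Estimation

### 3.1 Scores That Preserve Signs

The estimators use the outcomes through a score $\psi(s,O)\in[-1,1]$ satisfying
$$
\big|\mathrm E\{\psi(s,O)\mid X=x\}-w(s,x)G(s,x)\big|\le\beta(x),\qquad w_0\le w(s,x)\le1 , \tag{3}
$$
for some $w_0>0$. The weight $w$ may be unknown. In Settings I and II, respectively, we take
$$
\psi(s,O)=\frac{e_0\pi_s(\mathbf A)}{e^*(\mathbf A\mid X)}(Y-\mathcal T),\qquad\qquad
\psi(s,O)=1\{\mathbf A=\mathbf a_s\}(Y-\mathcal T).
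$$
Both satisfy (3) with $w_0=e_0$ and $\beta=0$. In the second score, the unknown propensity multiplies the gap but cannot change its sign. The same principle underlies maximum score estimation (Manski, 1985).

For stochastic options with an unknown propensity, fit $\widehat\mu\in[0,1]$ and $\widehat e$, the latter satisfying (A3), on an independent sample. Conditionally on that sample, the doubly robust score
$$
\psi(s,O)=\frac{e_0}{2}\Big[\sum_{\mathbf a}\pi_s(\mathbf a)\widehat\mu(\mathbf a,X)-\mathcal T+\frac{\pi_s(\mathbf A)}{\widehat e(\mathbf A\mid X)}\{Y-\widehat\mu(\mathbf A,X)\}\Big] \tag{4}
$$
satisfies (3) with $w=e_0/2$ and $\beta=\sum_{\mathbf a}|\widehat e-e^*|\,|\widehat\mu-\mu^*|$. Hence $\mathrm E\beta\le r_er_\mu$, where $r_e^2=\mathrm E\sum_{\mathbf a}(\widehat e-e^*)^2$ and $r_\mu^2=\mathrm E\sum_{\mathbf a}(\widehat\mu-\mu^*)^2$.

### 3.2 An Approach Via Reweighting the Cheapest Candidates

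Every option cheaper than $\theta^*(x)$ has a negative gap, so the deficits of such options cannot cancel. The first estimator exploits this by following only the cheapest of the plausible policies.

Let $m=\lfloor N/2\rfloor$ and $\gamma\in(0,1/6]$. Using the first $m$ blocks, form a set $\mathcal C\subseteq\Theta$ with one policy for each pattern of values on their features. Relabel the next $m$ blocks as $1,\dots,m$. For this estimator only, redefine $\psi(L,O)=0$. Start from the uniform distribution $q_1$ on $\mathcal C$, and for $i=1,\dots,m$ do the following.

1. For each $z$, let $s_i(z)$ be the smallest $s$ with $q_i\{\theta:\theta(z)\le s\}\ge\gamma$.
2. Put $\phi_i(s,z)=1$ for $s<s_i(z)$ and $\phi_i(s,z)=0$ for $s>s_i(z)$. Choose $\phi_i(s_i(z),z)\in(0,1]$ so that
$$p_i(s\mid z)=\phi_i(s,z)\,q_i\{\theta:\theta(z)=s\}/\gamma$$
sums to one over $s$.
3. Put $u_i(s)=\phi_i(s,Z_i)\{6\gamma^2+\gamma\psi(s,O_i)\}$, and update $q_{i+1}(\theta)\propto q_i(\theta)\{1+u_i(\theta(Z_i))\}$.

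The estimator $\widehat\theta_{\rm RW}$ selects option $s$ with probability $m^{-1}\sum_ip_i(s\mid z)$. The update is a multiplicative weights rule in which only some experts are active (Freund et al., 1997; Cesa-Bianchi, Mansour, and Stoltz, 2007). Letting a small minority of experts decide is an idea from apple tasting (Helmbold, Littlestone, and Long, 2000).

### 3.3 An Approach Via Testing and Repair

On a nested menu, an option that is too expensive still meets the target, and a simpler estimator suffices. Given a tolerance $\lambda$, retain each $\theta\in\Theta$ such that
$$
\mathbb P_N\big[\psi(\theta(Z),O)\,1\{\theta(Z)<\theta'(Z)\}\big]\ge-\lambda\quad\text{for all }\theta'\in\Theta. \tag{5}
$$
Let $\widehat\theta_{\rm T}$ be a retained policy of smallest sample cost, or any policy if none is retained. These pairwise comparisons resemble those of Yatracos (1985).

On a general menu, an expensive option can treat the wrong units and miss the target. The selected policy must then be repaired, by lowering its choice where other retained policies indicate this danger. Section A.4 gives the construction.

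### 3.4 Theoretical Properties

The *Natarajan dimension* $d$ of $\Theta$ is the largest number of points $z_i$, each with two distinct options, such that every way of selecting one of the two options at each point is realized in $\Theta$. With two options it is the VC dimension. Put $H=d\log(2NL^2)$.

The second dimension involves the order $\sqsubseteq$. Let $s\vee s'$ be the smallest $u\in[L]$ with $s\sqsubseteq u$ and $s'\sqsubseteq u$, or $\infty$ if there is none. Take an option $a$ and a nonempty set $V\subseteq[L]$, and write $b=\min V$. The pair $(a,V)$ is *crossing* if $a<b$, $a\not\sqsubseteq b$, and there is no chain
$$
a=v_0,\ v_1,\dots,v_j=b,\qquad v_1,\dots,v_j\in V,\qquad v_{i-1}\vee v_i<\max V\ \text{ for all } i. \tag{6}
$$
In the basic case $V=\{b\}$, no chain exists, so crossing means that $b$ costs more than $a$ but is not known to work at least as well. In general, a chain (6) lets monotonicity certify $b$ indirectly.

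A *crossing star* of size $M$ consists of a crossing pair $(a,V)$, points $z_1,\dots,z_M$, and policies $\theta_0,\dots,\theta_M\in\Theta$ such that, for distinct $i,j\in\{1,\dots,M\}$,
$$
\theta_0(z_i)=\min V,\qquad\theta_i(z_i)=a,\qquad\theta_j(z_i)\in V .
$$
When $M=1$, only the first two conditions apply. The *crossing star number* $\sigma$ is the supremum of these sizes, with $\sigma=0$ if there is no crossing star.

**Theorem 3.1 (Trichotomy).** *In each of Settings I and II, the following hold as $N\to\infty$, with constants that do not depend on $N$.*

*(a) If $d<\infty$ and $\sigma<\infty$, then $\mathfrak R_N(\Theta)\asymp(\log N/N)^{1/2}$.*

*(b) If $d<\infty$ and $\sigma=\infty$, then $N^{-1/3}\lesssim\mathfrak R_N(\Theta)\lesssim(\log N/N)^{1/3}$.*

*(c) If $d=\infty$, then $\mathfrak R_N(\Theta)\asymp1$.*

The upper bound in (b) comes from a finite-sample result that allows misspecification and needs no monotonicity. It also bounds the fraction of blocks that receive any excess resources.

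**Theorem 3.2 (General menus).** *Assume (A1)–(A3), (3), and $d<\infty$. Let $\rho=\inf_{\theta\in\Theta}\Pr\{\theta(Z)\ne\theta^*(X)\}$, and let $(Z,U)$ belong to a new block. Then*
$$
\mathrm E R(\widehat\theta_{\rm RW})\le\mathrm E S(\widehat\theta_{\rm RW})+\Pr\{\widehat\theta_{\rm RW}(Z)>\theta^*(X)\}
\le\frac{C}{w_0}\Big(\gamma+\frac{H}{\gamma^2N}+\frac{\rho+\mathrm E\beta}{\gamma}\Big).
$$
*If $\rho=\mathrm E\beta=0$, the choice $\gamma=\min\{(H/N)^{1/3},1/6\}$ gives expected risk at most $Cw_0^{-1}(H/N)^{1/3}$.*

A nested menu has no crossing pairs, so $\sigma=0$. In this case the upper bound in (a) is also explicit.

**Theorem 3.3 (Nested menus).** *Assume (A1)–(A3), (M), (R), (3), and $d<\infty$, and let the menu be nested. Let $\bar\beta\ge\mathrm E\beta$ and $\lambda=C_0(3H/N)^{1/2}+\bar\beta$, with $C_0$ from Lemma A.1. Then*
$$
\mathrm E R(\widehat\theta_{\rm T})\le Cw_0^{-1}\{(H/N)^{1/2}+\bar\beta\}.
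$$

Theorems 3.2 and 3.3 do not require linear independence of the options. The last result shows that neither bound in Theorem 3.1(b) can be improved, and that the dependence on $d$ in Theorem 3.2 is optimal.

**Theorem 3.4 (Sharpness).** *In Setting I or II, suppose that the menu has options $a<b$ with $a\not\sqsubseteq b$ and that the feature space is infinite.*

*(i) Some class with $d=1$ and $\sigma=\infty$ has $\mathfrak R_N\asymp N^{-1/3}$.*

*(ii) For each $d\ge2$, some class of dimension at most $d$ has $\mathfrak R_N\ge c\,(d\log N/N)^{1/3}$ for all large $N$. The constant $c>0$ depends only on the menu and $\mathcal T$.*

## 4 Applications of the Theory

**Finding 1: Under monotonicity, learning how many units to treat is a square-root problem.**

A fixed priority list gives a nested menu when treatment is harmless. The original MRTP is also covered. Suppose that $\mathcal Y(\alpha,x)$ is nondecreasing in $\alpha$ and that (1) belongs to a class of pseudo-dimension $d$. Take the menu of coverage levels $0,1/N,\dots,1$, with cost equal to coverage, and round every policy up to this grid.

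The rounded class satisfies (R) and has Natarajan dimension at most $d$. Rounding costs at most $1/N$, and the overlap condition of Park et al. (2024) gives (A3) with $e_0$ free of $N$. Given a known bound on $r_er_\mu$, Theorem 3.3 with the score (4) therefore bounds both shortfall and excess coverage by
$$
O\{(d\log N/N)^{1/2}+r_er_\mu\}.
$$
This guarantee concerns attainment of the target itself, and it does not use stratified interference.

**Finding 2: With standard policy classes, learning whom to treat is a cube-root problem.**

Let $n=2$ and order the four treated sets by inclusion. Consider policies that choose between treating only unit 1 and treating only unit 2, where unit 1 is cheaper. Then $\sigma$ is the largest number of points that can all be assigned unit 2 and can each, on its own, be switched to unit 1.

For trees with a single split on one of $p$ features, each such point must be extreme in some coordinate, so $\sigma\le2p$ and regime (a) applies. For intervals and trees of depth two, $\sigma=\infty$. The same holds for linear scores in two or more features, as points on a circle show. These classes are in regime (b).

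The laws used in the lower bound are randomized experiments with monotone responses. Stratified interference is automatic when each unit has one peer and its label is a covariate. The cube-root barrier thus persists under all five assumptions of Park et al. (2024).

**Finding 3: For deterministic allocations, the propensity score does not affect the exponent.**

Settings I and II have the same trichotomy. This contrasts with policy evaluation. When both nuisance functions are unrestricted and a covariate is continuous, even the mean outcome of a fixed allocation has no uniformly consistent estimator (Robins and Ritov, 1997). Learning the targeted MRTP avoids that obstacle because it needs only comparisons with the known number $\mathcal T$.

## 5 Discussion

We have classified the difficulty of learning the cheapest allocation that meets a target in every block. The Natarajan dimension decides whether learning is possible, and the crossing star number decides between the square-root and cube-root rates.

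The results have limitations. First, they are statistical, and we do not claim that the estimators are computationally efficient. Second, the trichotomy concerns finite menus and realizable classes. Theorem 3.2 allows misspecification, but we have not shown that its dependence on $\rho$ or $\beta$ is optimal. Third, the constant in Theorem 3.1(a) can grow very quickly with $L$ for menus that are not nested, and $e_0\le1/L$ in Setting II. Large blocks therefore call for a short menu. Finally, the cube-root lower bound uses outcome heterogeneity in $U$, so a planner with a trustworthy outcome model may do better.

# Supplementary Material

## A Proofs of Lemmas and Theorems

### A.1 Useful Lemmas

The first lemma collects published results.

**Lemma A.1.** *Let $d<\infty$.*

*(i) (Natarajan, 1989.) The class $\Theta$ has at most $(jL^2)^d$ restrictions to any $j$ points. In particular, it has at most $e^H$ restrictions to any $2N$ points.*

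*(ii) (Symmetrization and Hoeffding's inequality; Vapnik and Chervonenkis, 1971.) Suppose that a class of $[-1,1]$-valued functions has at most $e^K$ restrictions to any $2N$ points, where $K\ge\log N$. With probability at least $1-1/N$, all its members satisfy $|\mathbb P_Nf-\mathrm Ef|\le C_0(K/N)^{1/2}$, where $C_0$ is universal.*

*(iii) (Blumer et al., 1989.) Fix $\theta^\dagger\in\Theta$. Let $\Delta$ be the supremum of $\Pr\{\theta(Z)\ne\theta^\dagger(Z)\}$ over all $\theta\in\Theta$ that agree with $\theta^\dagger$ on $m=\lfloor N/2\rfloor$ independent draws of $Z$. Then $\Pr(\Delta>t)\le2e^H2^{-tm/2}$ for $t\ge8/m$, and hence $\mathrm E\Delta\le CH/N$.*

The next lemma combines fractional domination with an $\varepsilon$-net, a technique used by Alon et al. (2006) and Harutyunyan et al. (2018).

**Lemma A.2.** *Let $d<\infty$ and let $\mathcal D$ be a finite set of points. For each $z\in\mathcal D$, let $V(z)\subseteq[L]$ and $\theta_z\in\Theta$ satisfy $\theta_z(z)\notin V(z)$. Write $y\to z$ if $\theta_y(z)\notin V(z)$. Suppose that every subset of $\mathcal D$ with no arrow between distinct members has size at most $\omega$. Then some $\mathcal D'\subseteq\mathcal D$ of size at most $\kappa(\omega)$ sends an arrow to every point of $\mathcal D$. The function $\kappa$ depends only on $d$ and $L$.*

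*Proof.* We may assume that $\mathcal D$ is nonempty, so $\omega\ge1$. Draw $y$ and $z$ independently from any distribution $p$ on $\mathcal D$. By Motzkin and Straus (1965), two such draws in a graph of independence number at most $\omega$ are equal or adjacent with probability at least $1/\omega$. Since $z\to z$, symmetry gives $\Pr(y\to z)\ge1/(2\omega)$.

Thus for every $p$ some $y$ has $p\{z:y\to z\}\ge1/(2\omega)$. By the minimax theorem, some distribution $q$ has $q\{y:y\to z\}\ge1/(2\omega)$ for every $z$.

By Lemma A.1(i), the sets $\{z:y\to z\}$ have VC dimension at most some $d_0(d,L)$. The dual sets $\{y:y\to z\}$ then have VC dimension less than $2^{d_0+1}$ (Assouad, 1983). The $\varepsilon$-net theorem (Haussler and Welzl, 1987) supplies a set that meets every dual set of $q$-mass at least $1/(2\omega)$, with size bounded in terms of $d_0$ and $\omega$. ∎

Let $\delta=\min_s(c_{s+1}-c_s)$.

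**Lemma A.3.** *Let $0<\varepsilon\le1$, and suppose that $G(s,x)\le-\varepsilon$ whenever $s<\theta^*(x)$. Then every policy satisfies $\Pr\{\theta(X)\ne\theta^*(X)\}\le2R(\theta)/(\delta\varepsilon)$.*

*Proof.* Consider $(2/\varepsilon)G(s,x)_-1\{s\ne\theta^*(x)\}+c_s-c_{\theta^*(x)}$. It is zero at $s=\theta^*(x)$, at least $\delta$ for larger $s$, and at least $1\ge\delta$ for smaller $s$. Its expectation at $s=\theta(X)$ is $2S/\varepsilon+D\le2R/\varepsilon$. ∎

### A.2 Proof of Theorem 3.2

The first inequality holds because costs lie in $[0,1]$ and increase with $s$. For the second, fix $\theta^\dagger\in\Theta$, and let $\theta^\circ\in\mathcal C$ agree with it on the first half of the sample. Put $\rho^\circ=\Pr\{\theta^\circ(Z)\ne\theta^*(X)\}$. Lemma A.1(iii) gives
$$
\mathrm E\rho^\circ\le\Pr\{\theta^\dagger(Z)\ne\theta^*(X)\}+CH/N. \tag{7}
$$
Condition on the first half. For $x=(z,u)$, define
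$$
o_i(x)=\sum_{s>\theta^*(x)}p_i(s\mid z),\qquad
\ell_i(x)=o_i(x)+w_0\sum_{s<\theta^*(x)}p_i(s\mid z)G(s,x)_-\in[0,1].
$$
We show that the weight of $\theta^\circ$ grows whenever $\ell_i$ is large.

Fix $i$, and condition on the earlier blocks and on $X_i=x$. Abbreviate $s^\circ=\theta^\circ(z)$, $\phi^\circ=\phi_i(s^\circ,z)$, and $p(s)=p_i(s\mid z)$. We have $|u_i(s)|\le2\gamma\phi_i(s,z)\le1/3$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$,
$$
\log\frac{q_{i+1}(\theta^\circ)}{q_i(\theta^\circ)}\ge u_i(s^\circ)-4\gamma^2\phi^\circ-\gamma\sum_sp(s)\{6\gamma^2+\gamma\psi(s,O_i)\}.
$$
Let $\nu(s)=\mathrm E\{\psi(s,O)\mid X=x\}$. The conditional mean of the right side is
$$
\Gamma=2\gamma^2\phi^\circ-6\gamma^3+\gamma\phi^\circ\nu(s^\circ)-\gamma^2\sum_sp(s)\nu(s).
$$

Suppose first that $s^\circ=\theta^*(x)$. Put $\bar\nu(s)=w(s,x)G(s,x)$ for $s<L$, and $\bar\nu(L)=0$. Replacing $\nu$ by $\bar\nu$ changes $\Gamma$ by at most $2\gamma\beta(x)$. The terms involving $\bar\nu$ fall into three groups.

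- The terms at $s^\circ$ sum to $\gamma\{\phi^\circ-\gamma p(s^\circ)\}\bar\nu(s^\circ)$. This is nonnegative, because $\gamma p(s^\circ)\le\phi^\circ$ and $\bar\nu(s^\circ)\ge0$.
- For $s<s^\circ$, we have $-\bar\nu(s)\ge w_0G(s,x)_-$.
- The terms with $s>s^\circ$ sum to at least $-\gamma^2o_i(x)$.

If $o_i(x)>0$, then $s^\circ<s_i(z)$ and so $\phi^\circ=1$. Hence $2\gamma^2\phi^\circ\ge2\gamma^2o_i(x)$ in all cases, and
$$\Gamma\ge\gamma^2\ell_i(x)-6\gamma^3-2\gamma\beta(x).$$

If instead $s^\circ\ne\theta^*(x)$, then $|\nu|\le1$ gives
$$\Gamma\ge-6\gamma^3-\gamma-\gamma^2\ge\gamma^2\ell_i(x)-6\gamma^3-2\gamma .$$

The log ratios telescope to at most $\log|\mathcal C|\le H$. Moreover, $X_i$ is independent of $p_i$. Summing over $i$ and taking expectations yields
$$
\frac1m\sum_{i=1}^m\mathrm E\,\ell_i(X)\le6\gamma+\frac{H}{\gamma^2m}+\frac{2(\rho^\circ+\mathrm E\beta)}{\gamma}.
$$
An option above $\theta^*(x)$ has shortfall at most one. The middle expression in the theorem is therefore at most $2/w_0$ times the left side. Average over the first half, apply (7), and take the infimum over $\theta^\dagger$. The last claim follows by substitution, or from $R\le2$ when $(H/N)^{1/3}>1/6$. ∎

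### A.3 Proof of Theorem 3.3

The functions averaged in (5), together with the costs $c_{\theta(Z)}$, have at most $e^{3H}$ restrictions to $2N$ points. With probability at least $1-1/N$, all their sample means are within $\varepsilon=C_0(3H/N)^{1/2}$ of their expectations. We work on this event; its complement contributes at most $2/N$.

Where $\theta^*<\theta'$, we have $\theta^*<L$ and hence $G(\theta^*,X)\ge0$. Thus $\theta^*$ is retained, and $D(\widehat\theta_{\rm T})\le2\varepsilon$.

Taking $\theta'=\theta^*$ in (5) gives
$$
w_0\,\mathrm E\big[G(\widehat\theta_{\rm T},X)_-1\{\widehat\theta_{\rm T}<\theta^*\}\big]\le2\varepsilon+2\bar\beta .
$$
By (M), there is no shortfall where $\widehat\theta_{\rm T}\ge\theta^*$. ∎

### A.4 Proof of the Upper Bounds in Theorem 3.1

Part (b) follows from Theorem 3.2, and part (c) from $R\le2$. It remains to prove (a). Here $\beta=0$ and $w_0=e_0$.

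**Step 1: Testing.** Define the constants
$$k_0=1,\qquad k_{r+1}=k_r+\kappa(\sigma L2^Lk_r),\qquad k=k_L+1.$$
A *cell* is a set of the form $\{z:\theta_1(z)=s_1,\dots,\theta_k(z)=s_k\}$, where $\theta_j\in\Theta$ and repetitions are allowed. Put $\varepsilon=C_0\{(2k+3)H/N\}^{1/2}$. Let $\mathcal V$ consist of the policies $\theta\in\Theta$ such that, for every cell $B$ and every $s<L$,
$$
\mathbb P_N[\psi(s,O)1\{Z\in B,\ \theta(Z)=s\}]\ge-\varepsilon,\qquad
\mathbb P_N[\psi(s,O)1\{Z\in B,\ \theta(Z)>s\}]\le\varepsilon. \tag{8}
$$
These functions, the cell indicators, and the costs have at most $4(Le^H)^{k+1}\le e^{(2k+3)H}$ restrictions to $2N$ points. We work on the event, of probability at least $1-1/N$, that all their sample means are within $\varepsilon$ of their expectations. On this event $\theta^*\in\mathcal V$, by the signs of the gaps. If $\mathcal V$ is empty, the estimator returns any policy.

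**Step 2: Repair.** Let $\theta_0\in\mathcal V$ have the smallest sample cost, and put $\mathcal W_0=\{\theta_0\}$. For $r=0,\dots,L-1$, suppose that $\mathcal W_r\subseteq\mathcal V$ has at most $k_r$ members, and write $V_r(z)=\{\theta(z):\theta\in\mathcal W_r\}$. Let $\mathcal D_r$ be the set of sampled values $z$ for which $(\theta_z(z),V_r(z))$ is crossing for some $\theta_z\in\mathcal V$. Fix one such $\theta_z$ for each $z$.

We apply Lemma A.2 with $V(z)=V_r(z)$. Take a subset of $\mathcal D_r$ with no arrows between distinct members. Group its points by three attributes: the option $\theta_z(z)$, the set $V_r(z)$, and a member of $\mathcal W_r$ that attains $\min V_r(z)$. There are at most $L2^Lk_r$ groups, and each is a crossing star. The subset therefore has at most $\sigma L2^Lk_r$ points.

Let $\mathcal D'$ be the set given by the lemma, and put $\mathcal W_{r+1}=\mathcal W_r\cup\{\theta_y:y\in\mathcal D'\}$. Then $|\mathcal W_{r+1}|\le k_{r+1}$ and
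$$
V_{r+1}(z)\ne V_r(z)\quad\text{for all }z\in\mathcal D_r. \tag{9}
$$

For any $z$, sampled or not, the sets $V_r(z)\subseteq[L]$ increase from a singleton. There is thus a first index $r(z)\le L-1$ with $V_{r(z)+1}(z)=V_{r(z)}(z)$. Define
$$
\widehat\theta(z)=\min V_{r(z)}(z).
$$
We have $\widehat\theta\le\theta_0$ everywhere, and the sample cost of $\theta_0$ is at most that of $\theta^*$. Hence $D(\widehat\theta)\le2\varepsilon$.

**Step 3: Shortfall.** The values of the policies in $\mathcal W_L\cup\{\theta^*\}$ partition the feature space into at most $L^k$ cells. On one such cell $B$, the quantities $r=r(z)$, $V=V_r(z)$, $b=\min V=\widehat\theta(z)$, and $a=\theta^*(z)$ are constant. Write
$$G_s^+=\mathrm E[G(s,X)_+1\{Z\in B\}],\qquad G_s^-=\mathrm E[G(s,X)_-1\{Z\in B\}].$$
Every element of $V$ is the value on $B$ of some policy in $\mathcal V$. Therefore (8) and (3) give
$$
w_0G_v^-\le G_v^++2\varepsilon\quad(v\in V,\ v<L),\qquad\quad
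w_0G_u^+\le G_u^-+2\varepsilon\quad(u<\max V). \tag{10}
$$
The shortfall on $B$ is at most $G_b^-$. There are four cases.

*Case 1: $b<a$.* Here $G_b^+=0$, so $G_b^-\le2\varepsilon/w_0$.

*Case 2: $a\sqsubseteq b$.* If $a=b$, the shortfall is zero by definition. Otherwise $a<L$, and $G(b,X)\ge G(a,X)\ge0$ on $B$.

*Case 3: $(a,V)$ is crossing.* Since $\theta^*\in\mathcal V$, a sampled point in $B$ would lie in $\mathcal D_r$. By (9), this contradicts the definition of $r(z)$. Hence $B$ contains no sampled point, and $G_b^-\le\Pr(Z\in B)\le\varepsilon$.

*Case 4: $a<b$ and a chain (6) exists.* Take a shortest chain, which has at most $L$ links, and put $u_i=v_{i-1}\vee v_i<\max V$. Note that $v_i\le u_i<L$. By (M), $G_{v_i}^+\le G_{u_i}^+$ and $G_{u_i}^-\le G_{v_{i-1}}^-$. Combining these with (10),
$$
G_{v_i}^-\le w_0^{-1}(G_{u_i}^++2\varepsilon)\le w_0^{-2}(G_{v_{i-1}}^-+4\varepsilon).
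$$
Since $G_a^-=0$, iteration gives $G_b^-\le4Lw_0^{-2L}\varepsilon$.

Summing over the cells, we obtain
$$\mathrm ER(\widehat\theta)\le(4L^{k+1}w_0^{-2L}+2)\varepsilon+2/N=O\{(\log N/N)^{1/2}\}.\qquad∎$$

### A.5 Proof of the Lower Bounds in Theorem 3.1

**A common construction.** In both settings the $\pi_s$ are linearly independent. There is thus a linear map $g\mapsto\Lambda g$ on $\mathbb R^L$ with $\sum_{\mathbf a}\pi_s(\mathbf a)(\Lambda g)(\mathbf a)=g(s)$ for all $s$. Choose $h\in(0,1]$ so that $\mathcal T+\Lambda g$ takes values in $[\mathcal T/2,(1+\mathcal T)/2]$ whenever $\|g\|_\infty\le h$. We call such a $g$ a *profile*.

Fix a design that satisfies (A3) and does not depend on the covariates. Let $Q_g$ be the law of $(\mathbf A,Y)$ under this design when all units of a block share one Bernoulli outcome with mean $\mathcal T+(\Lambda g)(\mathbf A)$. Under $Q_g$ the gaps equal $g$. The law $Q_g$ is affine in $g$, and
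$$
\chi^2(Q_{g'}\,\|\,Q_g)\le C_1\|g'-g\|_\infty^2 .
$$
The constants $h$ and $C_1$ depend only on the menu and $\mathcal T$. In all the laws below, $U$ is uniform and independent of $Z$. Fix an estimator, and let $\mathfrak r$ be its maximum expected risk.

**Part (a).** Concentrate $Z$ at a point where two policies in $\Theta$ take values $a<b$. Let $g$ equal $-h$ below $a$ and $0$ from $a$ onward. Let $g'$ agree with $g$ except that $g'(s)=-\varepsilon$ for $a\le s<b$, where $\varepsilon^2=\log N/(4C_1N)$. For large $N$, both profiles are nondecreasing in $s$ and so satisfy (M). Their optimal options are $a$ and $b$.

Let $E$ be the event that the learned policy does not choose $a$ for a new block. Lemma A.3 gives $\Pr_g(E)\le2\mathfrak r/(\delta h)$, and the shortfall under $g'$ gives $\Pr_{g'}(E)\ge1-\mathfrak r/\varepsilon$. By the Cauchy–Schwarz inequality,
$$
\Pr\nolimits_{g'}(E)^2\le e^{C_1N\varepsilon^2}\Pr\nolimits_g(E)=N^{1/4}\Pr\nolimits_g(E).
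$$
Thus $\mathfrak r\ge\min\{\varepsilon/2,\ \delta hN^{-1/4}/8\}\gtrsim(\log N/N)^{1/2}$.

**Part (c).** Let $Z$ be uniform on $2N$ points that witness the Natarajan dimension. At each point, draw $\theta^*$ independently and uniformly from its two options. Use the profile that equals $-h$ below $\theta^*$ and $0$ from $\theta^*$ onward. A new block has an unsampled feature with probability at least $1/2$, and the estimator then errs with probability at least $1/2$. Lemma A.3 gives $\mathfrak r\ge\delta h/8$.

**Part (b).** This part and Theorem 3.4 rest on the following lemma.

**Lemma A.4.** *Let $(a,V)$ be crossing, and suppose that some policy in $\Theta$ equals $b=\min V$ at distinct points $z_1,\dots,z_M$. Let $I$ be a random subset of $[M]$ with $\Pr(i\in I)=\gamma>0$ for every $i$. Assume that:*

1. *for each value of $I$, some $\theta_I\in\Theta$ has $\theta_I(z_i)=a$ for $i\in I$ and $\theta_I(z_i)\in V$ for $i\notin I$;*
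2. *for each $i$, independent copies $I,I'$ conditioned to contain $i$ satisfy $\mathrm E\,2^{|I\cap I'|}\le8$.*

*Then $\mathfrak R_N(\Theta)\ge c\min\{\gamma,(M/N)^{1/2}\}$, where $c>0$ depends only on the menu and $\mathcal T$.*

*Proof.* **Step 1: Profiles.** Put $t=\max V$. For $v\in V\cup\{a\}$, let $\mathcal U_v=\{s<t:v\sqsubseteq s\}$. Link $v$ and $v'$ if $\mathcal U_v\cap\mathcal U_{v'}\ne\emptyset$, that is, if $v\vee v'<t$. Define three sets of options:

- $\mathcal B$ is the union of $\{b\}$ and the sets $\mathcal U_v$ with $v$ in the connected component of $b$;
- $\mathcal A$ is the union of the remaining sets $\mathcal U_v$;
- $\mathcal H=\{s:s\ge t\}\setminus\{b\}$.

These sets are disjoint. Since no chain (6) exists, $a\in\mathcal A$. Both $\mathcal H$ and $\mathcal A\cup\mathcal B\cup\mathcal H$ are closed upward under $\sqsubseteq$.

No member of $\mathcal A$ is comparable with a member of $\mathcal B$. If $b<t$, the larger of two comparable members would belong to both sets. If $b=t$, then $\mathcal B=\{b\}$ and $\mathcal A=\mathcal U_a$, so comparability would imply $a\sqsubseteq b$.

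Let $\varepsilon=\min[h,\{M\log2/(C_1N)\}^{1/2}]$ and $0<\tau\le\varepsilon$. We define profiles $g^+$, $g^-$, and $g^v$ for $v\in V$. All of them equal $h$ on $\mathcal H$ and $-h$ outside $\mathcal A\cup\mathcal B\cup\mathcal H$. On $\mathcal A\cup\mathcal B$, they are
$$
g^\pm(s)=\begin{cases}0,&s\in\mathcal A,\\ \pm h,&s\in\mathcal B,\end{cases}
\qquad\qquad
g^v(s)=\begin{cases}-\varepsilon,&s<b,\\-\tau,&b\le s<v,\\0,&s\ge v.\end{cases}
$$
The properties just established show that all these profiles satisfy (M). The first nonnegative entry of $g^\pm$ is at $a$, and that of $g^v$ is at $v$. Writing $\bar g=(g^++g^-)/2$, we also have
$$
g^-(b)=-h,\qquad\|\bar g-g^b\|_\infty\le\varepsilon,\qquad\|g^v-g^b\|_\infty\le\tau .
$$

**Step 2: The estimator must usually choose $b$.** Let $Z$ be uniform on the $M$ points. Let $E_i$ be the event that the learned policy does not choose $b$ at $(z_i,U')$, where $U'$ is a new uniform draw. Let $P_0$ be the law of the sample when the profile is $g^b$ everywhere. This law belongs to the model, so Lemma A.3 gives
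$$M^{-1}\sum_iP_0(E_i)\le2\mathfrak r/(\delta\varepsilon).$$

Let $\bar P_I$ be the auxiliary law of the sample with profile $\bar g$ at $z_i$ for $i\in I$, and $g^b$ elsewhere. Let $\bar P_i$ be its average over $I$ given $i\in I$. The second moment of $d\bar P_i/dP_0$ under $P_0$ is
$$
\mathrm E\Big\{1+\frac{|I\cap I'|}{M}\chi^2(Q_{\bar g}\,\|\,Q_{g^b})\Big\}^N\le\mathrm E\,2^{|I\cap I'|}\le8 .
$$
Suppose that $\mathfrak r\le\delta\varepsilon/64$. The Cauchy–Schwarz and Jensen inequalities then give
$$
\frac1M\sum_i\bar P_i(E_i)\le\Big(\frac{16\,\mathfrak r}{\delta\varepsilon}\Big)^{1/2}\le\frac12. \tag{11}
$$

**Step 3: Choosing $b$ incurs a hidden shortfall.** Divide $[0,1]$ into $J$ equal bins with independent uniform signs $\xi_1,\dots,\xi_J$. Given $I$ and the signs, define a law as follows. For $i\in I$, use the profile $g^{\xi_j}$ when $Z=z_i$ and $U$ lies in bin $j$. For $i\notin I$, use $g^{\theta_I(z_i)}$. Each such law belongs to the model, with optimal policy $\theta_I$.

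With probability at least $1-(N+1)^2/J$, the $N$ sampled blocks and the new block occupy distinct bins. Their signs are then independent. Because $Q_g$ is affine, averaging over the signs replaces $g^\pm$ by $\bar g$ in the sample, and the new block's sign is independent of the decision made for it. Hence, as $J\to\infty$ and $\tau\to0$, the joint law of the sample, the new covariates, and the new sign, given $I$, converges in total variation. In the limit, the sample has law $\bar P_I$ and the sign is independent of the rest.

When $i\in I$ and the sign is negative, choosing $b$ at $z_i$ has shortfall $h$. Using (11), we conclude that
$$
\mathfrak r\ge\frac h2\,\mathrm E\Big[\frac1M\sum_{i\in I}\bar P_I(E_i^c)\Big]=\frac{h\gamma}{2M}\sum_i\bar P_i(E_i^c)\ge\frac{h\gamma}{4}.
$$
Therefore $\mathfrak r\ge\min(\delta\varepsilon/64,\ h\gamma/4)$, which proves the lemma. ∎

If $\sigma=\infty$, take a crossing star of size $M=\lceil N^{1/3}\rceil$, and let $I$ be a uniformly random singleton. Lemma A.4 applies with $\gamma=1/M$ and gives $\mathfrak R_N\gtrsim N^{-1/3}$. This completes the proof of Theorem 3.1. ∎

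### A.6 Proof of Theorem 3.4

**Part (i).** Let $\Theta$ consist of the policies that equal $a$ at no more than one point and $b$ elsewhere. Then $d=1$ and $\sigma=\infty$, so only the upper bound needs proof.

Let $N_z$ be the number of sampled blocks with $Z=z$. Choose $a$ at $z$ if $N_z\ge N^{2/3}$ and the mean of $\psi(a,O)$ over these blocks is at least $-N^{-1/3}$. Otherwise choose $b$.

Suppose that $\theta^*(z)=a$ and $p_z=\Pr(Z=z)>0$. There is at most one such point. Given $N_z$, Chebyshev's inequality bounds the probability of choosing $b$ by $\min(1,N^{2/3}/N_z)\le2N^{2/3}/(N_z+1)$. Since $\mathrm E(N_z+1)^{-1}\le1/(Np_z)$, this point adds at most $2N^{-1/3}$ to each of $\mathrm ES$ and $\mathrm ED_+$.

At a point with $\theta^*(z)=b$, put $y=w_0\mathrm E\{G(a,X)_-\mid Z=z\}$. The score there has mean at most $-y$. If $y>2N^{-1/3}$, Chebyshev's inequality bounds the probability of choosing $a$ by $4N^{-2/3}/y^2$. In every case, then, $y\Pr(\text{choose }a)\le2N^{-1/3}$. The total expected risk is at most $(4+2/w_0)N^{-1/3}$.

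**Part (ii).** For each prime $p$ with $k=\lfloor(d-1)\log_2p\rfloor\le p$, place a separate copy of $[k]\times\mathbb F_p$ in the feature space. For each polynomial $f$ over $\mathbb F_p$ of degree less than $d$, include the policy that equals $a$ on the graph $\{(j,f(j)):j\in[k]\}$ and $b$ everywhere else. Include also the constant policy $b$.

Two distinct policies both equal $a$ at no more than $d-1$ points. Shattering $d+1$ points would require two that share $d$ such points, so the dimension is at most $d$.

Fix $p$, and let $I$ be the graph of a uniformly random polynomial. Then $M=kp$ and $\gamma=1/p$. Take two independent polynomials conditioned to pass through a given point. They agree at any $j$ further specified arguments with probability $p^{-\min(j,d-1)}$. Summing over subsets of the other $k-1$ arguments,
$$
\mathrm E\,2^{|I\cap I'|}=2\sum_{j}\binom{k-1}{j}p^{-\min(j,d-1)}
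\le2\{(1+1/p)^k+2^kp^{-(d-1)}\}\le2(e+1)<8 .
$$
Lemma A.4 with $V=\{b\}$ gives $\mathfrak R_N\ge c\min\{1/p,(kp/N)^{1/2}\}$. By Bertrand's postulate, we can choose $p$ within a factor of two of $\{N/(d\log N)\}^{1/3}$. For large $N$, we then have $k\le p$ and $k\asymp d\log N$, with universal constants. Both terms in the minimum have order $(d\log N/N)^{1/3}$. ∎
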